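\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{tikz}
\newcommand{\N}{\mathrm{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\title{A short proof that workload-independent\\
series-parallel slowdown can exceed two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Gemund conjectured that every activity network has a series-parallel
extension which at most doubles the makespan, whatever the workload. Salamon
and Galpin refuted this with the neighbour synchronisation network of depth 3,
width 8 and degree 3. We give a shorter proof of their theorem, for the same
network and with the same lower bound, which approaches 3. The proof never
decomposes the extension, and uses only the absence of the four-activity $\N$
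network. A counting argument finds an activity lying between two added
constraints, and a walk through seven activities completes the proof.
\end{abstract}

\section{Introduction}

Parallel programs are often assembled from two operations: running parts one
after the other, and running them side by side. The activity network (task
graph) of such a program is series-parallel (SP). When the data dependencies
of a computation do not have this form, the programmer has to add precedence
constraints, and some activities then wait for results they do not need. The
factor by which the execution time grows, given enough processors, is the
slowdown.

Van Gemund \cite{vG} conjectured that the constraints can always be chosen,
without knowing the durations of the activities, so that the slowdown is at
most 2. Salamon and Galpin \cite[Theorem 2]{SG09} gave a counterexample with
24 activities. They also remarked that larger networks force arbitrarily large
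slowdown, and the abstract of their later workshop paper \cite{SG10} reports
unbounded slowdown too. Our point of comparison is the proof in \cite{SG09},
which is the only proof of their theorem that we have seen.

That proof rests on three lemmas. The first splits an SP extension into two
parts in series, the second describes which activities must share a part, and
the third shows by case analysis that the original network is not SP on one of
the parts. Further cases then locate three activities which are independent in
the original network but must run in sequence in the extension.

This paper finds three such activities without splitting the extension, so
none of these lemmas is needed. Instead we show by counting that one activity,
which we call a pivot, has an added constraint on each side of it. Several
ingredients are retained from \cite{SG09}: the network, the workload, the plan
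of joining a constraint added inside an $\N$ to a distant third activity, and
the use of a $3\times3$ block at one end of the network and an $\N$ at the
other. The pivot, and the way it connects the two ends, are what differs.

An example comes first, then the definitions and the one property of SP
networks that we use. The proof is in Section~\ref{main}.
Section~\ref{larger}, which the proof does not need, applies the same idea to
larger slowdown, and we close with some remarks.

\section{Motivating example}\label{example}

Consider three sweeps over an array of eight cells, where each update reads
the previous values of a cell and its neighbours. Write $x_j$, $y_j$ and $z_j$
for the three updates of cell $j$. Figure~\ref{net} shows the dependencies.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.25,yscale=-1.1,>=stealth]
\fill[gray!15] (0.65,0.65) rectangle (3.35,3.35);
\foreach \col in {1,...,8}{
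  \foreach \lev/\row in {1/x,2/y,3/z}{
    \node[inner sep=1.5pt] (\row\col) at (\col,\lev) {$\row_{\col}$};}}
\foreach \src/\dst in {x/y,y/z}{
  \foreach \col in {1,...,8}{\draw[->,gray] (\src\col) -- (\dst\col);}
  \foreach \col/\nxt in {1/2,2/3,3/4,4/5,5/6,6/7,7/8}{
    \draw[->,gray] (\src\col) -- (\dst\nxt);
    \draw[->,gray] (\src\nxt) -- (\dst\col);}}
\draw[->,very thick] (x4) to[bend left=25] (z2);
\foreach \src/\dst in {x4/y5,x6/y5,x6/y7,x8/y7,x8/y8}{
  \draw[->,very thick] (\src) -- (\dst);}
\end{tikzpicture}
\caption{The network $Q$, with the block $K$ shaded and the walk
\eqref{walk} in bold}
\label{net}
\end{figure}

A barrier after each sweep makes this program SP. Suppose $x_1$, $y_3$ and
$z_5$ take unit time and all other updates take almost none. No slow update
depends on another, so the computation needs little more than one unit of
time, but with barriers it needs three. We shall see that every other way of
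making the program SP has the same weakness, for some choice of three slow
updates.

\section{Background}

We use the model of \cite{SG09}, in which an activity starts as soon as its
predecessors have finished.

\begin{definition}
An \emph{activity network} $G$ is a finite set of activities with a strict
partial order $<$. A \emph{chain} is a set of pairwise comparable activities,
and an \emph{antichain} is a set of pairwise incomparable ones. A
\emph{workload} $t$ gives each activity a positive duration. The
\emph{makespan} $T(G,t)$ is the greatest total duration of a chain.
\end{definition}

\begin{definition}
An \emph{extension} $H$ of $G$ is a network on the same activities whose order
$\prec$ contains $<$. Its \emph{slowdown} under $t$ is $T(H,t)/T(G,t)$. Two
distinct activities are \emph{independent} if they are incomparable in $G$,
and \emph{linked} if they are comparable in $H$. If they are both independent
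and linked, they form a \emph{new pair}.
\end{definition}

\section{Structure of the networks}

\begin{definition}
The \emph{parallel composition} of two disjoint networks $A$ and $B$ is their
union. The \emph{series composition} $A\cdot B$ also places all of $A$ before
all of $B$. A network is \emph{series-parallel} if it can be built from single
activities by these operations.
\end{definition}

Four distinct activities $(u_1,u_2,u_3,u_4)$ \emph{form an $\N$} if the
comparable pairs among them are exactly the three consecutive pairs. We need
the easy half of a standard characterisation \cite{VTL}.

\begin{proposition}\label{nfree}
An SP network contains no $\N$. Hence, if $H$ is an SP extension of $G$, every
$\N$ of $G$ contains a new pair.
\end{proposition}

\begin{proof}
The comparable pairs of an $\N$ connect its four activities, and so do the
incomparable pairs. An $\N$ in a parallel or series composition therefore lies
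within one operand, and the first claim follows by induction. An $\N$ of $G$
with no new pair would still be an $\N$ in $H$.
\end{proof}

\begin{definition}
The \emph{neighbour synchronisation network} $Q=ns(3,8,3)$ has activities
$x_j,y_j,z_j$ for $1\le j\le8$. Its constraints are $x_i<y_j$ and $y_i<z_j$
for $|i-j|\le1$, together with their consequences $x_i<z_j$ for $|i-j|\le2$.
\end{definition}

Let $K$ be the block of nine activities of $Q$ with index at most 3.

\section{Bounding SP slowdown from below}\label{main}

The statement to be refuted is the following.

\begin{conjecture}[van Gemund \cite{vG}]\label{two}
Every activity network has an SP extension whose slowdown is at most $2$ under
all workloads.
\end{conjecture}

\begin{theorem}[Salamon and Galpin \cite{SG09}]\label{thm}
Let $H$ be any SP extension of $Q=ns(3,8,3)$, and let $0<\epsilon<1/4$. Then
there is a workload $t$ such that
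\[
\frac{T(H,t)}{T(Q,t)}\ \ge\ \frac{3}{1+2\epsilon}\ >\ 2 .
\]
\end{theorem}

Fix such an extension $H$. We first find the pivot.

\begin{lemma}\label{pivot}
There are an activity $m\in\{y_1,y_2,y_3\}$ and new pairs $\{p,q\}$ and
$\{r,s\}$ in $K$ with
\[
p\prec q\preceq m\preceq r\prec s .
\]
\end{lemma}

\begin{proof}
Any two of $y_1,y_2,y_3$ are the minimal activities of an $\N$ of $Q$ inside
$K$, namely one of
\[
(y_1,z_2,y_2,z_3),\qquad (y_3,z_2,y_1,z_1),\qquad (y_3,z_2,y_2,z_1).
\]
This $\N$ contains a new pair $r\prec s$, and $r$ equals or follows one of the
two. So the requirement $m\preceq r\prec s$ rules out at most one of the three
candidates for $m$. The same argument, with $x$ in place of $z$ and the order
reversed, shows that $p\prec q\preceq m$ rules out at most one. Some candidate
remains.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm})]
It suffices to find three activities that are pairwise independent and
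pairwise linked. Indeed, give them duration 1 and all other activities
duration $\epsilon$. Then $T(H,t)\ge3$. A chain of $Q$ has at most three
members, of which at most one has duration 1, so $T(Q,t)\le1+2\epsilon$.

Take $m,p,q,r,s$ from Lemma~\ref{pivot}, and consider the walk
\begin{equation}\label{walk}
z_2,\ x_4,\ y_5,\ x_6,\ y_7,\ x_8,\ y_8 .
\end{equation}
Consecutive terms are comparable in $Q$, hence linked. Let $v$ be the last
term linked to $m$; there is one, because $m<z_2$.

If $v$ is among the last five terms, it is independent of every activity in
$K$. Either $v\prec m\preceq r\prec s$ or $p\prec q\preceq m\prec v$, so
$\{v,r,s\}$ or $\{p,q,v\}$ is the required triple.

Otherwise $v$ is $z_2$ or $x_4$. It is linked to the next term. If it is
linked to a later term $u$, then it is linked to the term $u'$ after $u$, since
otherwise $(m,v,u,u')$ would be an $\N$ in $H$ by the choice of $v$. So $v$ is
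linked to all later terms. The last four, $(x_6,y_7,x_8,y_8)$, are independent
of $v$ and form an $\N$ of $Q$. A new pair in this $\N$, together with $v$, is
the required triple.
\end{proof}

Passing a link along the walk is a familiar step in the study of graphs with
no induced four-vertex path, the class characterised by Seinsche \cite{Sei}.
The limiting value 3 cannot be raised for $Q$. In the barrier extension of
Section~\ref{example} a chain has at most three activities, and each lasts at
most $T(Q,t)$.

\section{Larger slowdown}\label{larger}

If we are free to choose the network, pivots can be built in and no walk is
needed. This recovers the unbounded slowdown reported by Salamon and Galpin
\cite{SG09,SG10}, though for specially constructed networks rather than
neighbour synchronisation networks.

\begin{proposition}\label{unbounded}
For each $k\ge1$ there is a network $G_k$ such that every extension containing
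no $\N$, and so every SP extension, turns some antichain of $k$ activities
into a chain.
\end{proposition}

\begin{proof}
Let $G_1$ be a single activity. To obtain $G_{k+1}$, start with an $\N$ on
$(u_1,u_2,u_3,u_4)$ and replace each end $m\in\{u_1,u_4\}$ by
$G_k\cdot m\cdot G_k$, using fresh copies of $G_k$. Each activity of the
replacement is related to the activities outside it just as $m$ was.

In an extension with no $\N$, the activities $u_1,\dots,u_4$ include a new
pair. Every independent pair among them contains an end, so write the new pair
as $\{m,v\}$ with $m$ an end. Then $v$ is independent of both copies of $G_k$
beside $m$, and by transitivity it is linked to all of one copy. By induction
that copy contains $k$ pairwise independent, pairwise linked activities. Add
$v$ to them.
\end{proof}

With duration 1 on the antichain and $\epsilon$ elsewhere, the slowdown is at
least $k/(1+|G_k|\epsilon)$, which tends to $k$ as $\epsilon\to0$.

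\section{Conclusions and further work}

Conjecture~\ref{two} fails for a local reason. Removing every $\N$ from a
$3\times3$ block creates a pivot, and linking the pivot to any activity
independent of the block puts three independent activities in sequence. If
there is no such link, the last activity of the walk that is linked to the
pivot must be linked to the whole of a distant $\N$, with the same effect.

The argument involves only $K$ and the walk, so these 15 activities already
form a counterexample. We do not claim that 15 is the minimum, and it would be
interesting to know how many activities are needed to force slowdown
approaching a given $k$. All workloads here are chosen after the extension.
Our results therefore do not bear on the conjecture in \cite{SG09} that
slowdown $4/3$ is achievable when the workload is known in advance.

\begin{thebibliography}{9}

\bibitem{SG09}
A.~Z. Salamon and V.~Galpin.
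\newblock Bounds on series-parallel slowdown.
\newblock arXiv:0904.4512, 2009.

\bibitem{SG10}
A.~Z. Salamon and V.~Galpin.
\newblock Performance loss between concept and keyboard.
\newblock In {\em Workshop on Exploiting Concurrency Efficiently and Correctly
(EC2 2010)}, Edinburgh, 2010.

\bibitem{Sei}
D.~Seinsche.
\newblock On a property of the class of $n$-colorable graphs.
\newblock {\em Journal of Combinatorial Theory, Series B}, {\bf 16},
pp.~191--193, 1974.

\bibitem{VTL}
J.~Valdes, R.~E. Tarjan, and E.~L. Lawler.
\newblock The recognition of series parallel digraphs.
\newblock {\em SIAM Journal on Computing}, {\bf 11}, pp.~298--313, 1982.

\bibitem{vG}
A.~J.~C. van Gemund.
\newblock The importance of synchronization structure in parallel program
optimization.
\newblock In {\em Proceedings of the 11th International Conference on
Supercomputing (ICS '97)}, pp.~164--171. ACM, 1997.

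\end{thebibliography}
\end{document}
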